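# Forward Passes on Weighted Dynamic Graphs: The Optimal Order Is Four for Heat Diffusion and Two for a Linear GN-CDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of integrating differential equations on dynamic graphs. Graph Neural Controlled Differential Equations (GN-CDEs) were proposed partly to make the number of forward passes independent of the number of snapshots. We determine how much accuracy such a budget can buy. A *pass* multiplies one feature column by an adjacency matrix, and the changes of the graph are known to the solver. We consider undirected graphs with real weights whose total size and variation are bounded at each node. For heat diffusion, the smallest worst-case mean absolute error after $K$ adaptive, randomized passes is $\Theta(K^{-4})$, whereas it decays factorially on static graphs. For the linear width-one GN-CDE that adds the adjacency matrix to its derivative, it is $\Theta(K^{-2})$ when the bound at each node is at most $1/8$. The hard graphs are dense, and both lower bounds hold for nonnegative snapshots up to a factor $\sqrt{\log K}$. For piecewise constant graphs of total size $m$, we also compute heat diffusion to accuracy $\varepsilon$ in $O(m\varepsilon^{-1/4}\log(m/\varepsilon))$ arithmetic operations. Under the $k$-Cycle Hypothesis, time $m^{2-\delta}\varepsilon^{-o(1)}$ is impossible for any $\delta>0$.

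## 1 Introduction

Many processes run on networks that change while the process unfolds. The usual way to simulate one is to stop the solver whenever an edge changes and restart it on the new graph. On a large network this is expensive. Each node may see only a few changes, yet some edge is changing almost all the time.

Qin, Walker, Lyons, Yan and Li [1] introduced GN-CDEs as an alternative to such piecewise integration. They interpolate the snapshots into a path and solve one differential equation driven by it. Among the advantages they list is that the solver, rather than the number of observations, sets the number of forward passes [1, Sec. 3.3]. They also rank four interpolation schemes by difficulty of integration [1, App. C]. Neither statement comes with an error bound.

In this article, we ask how far this decoupling can be taken. We study the first benchmark of [1], heat diffusion, in its metric, the mean absolute error. We also study the linear version of the equation implemented there. On a static graph, both are solved to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ passes. One might expect the same when only a small fraction of the edges change and every change is announced in advance.

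This expectation is false. Brief contacts at different times let a single diffusion read off the diagonal of a static matrix, which matrix-vector products do poorly. We turn this mechanism into lower bounds and show that they are tight. Our contributions are as follows, all under a bound on the weights and their variation at each node.

- We prove that every architecture and solver using $K$ passes has worst-case error $\Omega(K^{-4})$ for heat diffusion and $\Omega(K^{-2})$ for the linear GN-CDE. The hard graphs have real weights and $O(K)$ snapshots, and cubic interpolation does not help. Nonnegative snapshots cost at most a factor $\sqrt{\log K}$.
- We give a randomized solver that attains both rates, whatever the numbers of nodes and snapshots.
- For heat diffusion on piecewise constant graphs, we attain order four in running time as well. We also show that piecewise integration is essentially optimal at high accuracy, under the $k$-Cycle Hypothesis.

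### 1.1 Related Works

**Neural Differential Equations.** GN-CDEs build on Neural CDEs [2] and have a permutation equivariant successor [3]. The effect of the control path on the number of function evaluations is studied for particular solvers in [4], [5], and log-ODE methods reduce that number by preprocessing the path [6]. The minimax rates of [7] concern information lost between observations. In our problem the changes of the graph are fully known, and the obstacle is computational. We know of no earlier lower bound on passes for these equations, and no earlier fourth-order guarantee that is uniform in the number of structural changes.

**Matrix-Vector Complexity.** The closest lower bound is that of Amsel et al. [8] for estimating the diagonal of a matrix. Conditioning a Gaussian matrix on adaptive queries is a standard tool in this area [8], [9]. Our contribution is to show that one diffusion on a dynamic graph contains a diagonal estimation problem, at exactly the scale that our solver reaches. That solver combines multiwavelets [10], Count-Min hashing [11], and the level-by-level budgets of information-based complexity [12].

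**Algorithms on Dynamic Graphs.** Our second algorithm is a waveform relaxation [13] with adaptive partitions in the style of Birman and Solomjak [14]. Cycle detection has been used to prove hardness for spectral sums [15] and for temporal paths [16]. Those results do not cover the evolution of a single vector, which takes nearly linear time on a static graph. Banihashem et al. [17] maintain the fixed point of a propagation rule under edge updates. That quantity depends only on the current graph, whereas ours depends on the whole history.

### 1.2 Paper organization and notations

Section 2 recalls the background. Section 3 states the results and outlines their proofs, and Section 4 concludes. Complete proofs are in the appendices. The paper is theoretical and reports no experiments.

Bold letters denote vectors and matrices, $\mathbf A^{(i,j)}$ is an entry, and $|\mathbf A|$ is the entrywise absolute value. For a function $f$ on $[0,1]$ with total variation $\operatorname{Var}f$, we write
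$$[f]_0=\int_0^1|f|,\qquad [f]_1=\sup|f|+\operatorname{Var}f,\qquad [f]_2=\sup|f|+[f']_1 .$$
For vector functions, $[\mathbf y]_r=\max_i[y_i]_r$. Positive constants $c,C$ may change from line to line. They depend only on the load bound $\lambda$ of Assumption 1 unless stated otherwise.

## 2 Preliminary

### 2.1 Dynamic Graphs

A *graph path* on a node set $\mathcal V$ is a family $(\mathbf A_t)_{t\in[0,1]}$ of real symmetric matrices with zero diagonal and entries of bounded variation. Its Laplacian is $\mathbf L_t=\operatorname{diag}(\mathbf A_t\mathbf 1)-\mathbf A_t$. We allow negative weights, which cubic interpolation can produce even from nonnegative data.

The four schemes in [1] for building a path from snapshots are rectilinear, linear, natural cubic, and cubic Hermite with backward differences. As a function of physical time, the rectilinear path is piecewise constant. The other three are Lipschitz.

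### 2.2 Differential Equations on Graphs

The scalable GN-CDE of [1, Sec. 3.5] has a vector field made of layers $\mathbf Z\mapsto\sigma(\tilde{\mathbf A}_t\mathbf Z\mathbf W)$. Here $\tilde{\mathbf A}_t$ fuses the adjacency matrix with its derivative through learned matrices on the left and right. The heat diffusion experiments there use $\tilde{\mathbf A}_t=\mathbf A_t+\mathbf A_t'$. We study the two equations
$$\mathbf x'=-\mathbf L_t\,\mathbf x,\tag{H}$$
$$\mathbf x'=(\mathbf A_t+\mathbf A'_t)\,\mathbf x.\tag{F}$$
Equation (H) is heat diffusion. Equation (F) is the fused model with one layer, width one, unit weight and identity activation. To treat them together, we write both as $\mathbf x'=\mathbf G_t\mathbf x$, and set $r=2$ for (H) and $r=1$ for (F).

## 3 Methodology

### 3.1 Problem Setup

The goal is to compute $\mathbf x(1)$ from $\mathbf x(0)$, where $\|\mathbf x(0)\|_\infty\le1$. We restrict how much happens at each node, but not how much happens in the whole graph.

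**Assumption 1 (Bounded load).** For a fixed $\lambda>0$, every node $i$ satisfies $\sum_j[\mathbf A^{(i,j)}]_1\le\lambda$. For (F), the path is also Lipschitz and $\lambda\le1/8$.

A *solver* is given $\mathbf x(0)$ and the full record of changes $t\mapsto\mathbf A_t-\mathbf A_0$. It accesses $\mathbf A_0$ only through *passes* $\mathbf z\mapsto\mathbf A_0\mathbf z$. One pass therefore yields the product of $\mathbf z$ with any snapshot or linear combination of snapshots. The solver may be adaptive and randomized, and all other computation is free. Its *error* on an input is the expected mean absolute error of its output,
$$\frac1{|\mathcal V|}\,\mathbb E\,\|\hat{\mathbf x}-\mathbf x(1)\|_1 .$$

### 3.2 The Order Barrier

**Theorem 2.** *Fix one of the four interpolation schemes for (H), or one of the three Lipschitz schemes for (F). For every $K\ge2$ and every solver using at most $K$ passes, some input satisfying Assumption 1 gives error at least $cK^{-2r}$. This input has $O(K)$ nodes and is interpolated from $O(K)$ equally spaced snapshots. If the snapshots must be nonnegative, the bound is $cK^{-2r}/\sqrt{\log K}$.*

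*Proof.* We outline the argument, which is given in full in Appendix A. Join nodes $u_1,\dots,u_n$ to $v_1,\dots,v_n$ by a hidden static matrix $\mathbf B$ with Gaussian entries of size about $1/n$. Divide time into $n$ slots. In slot $i$, brief contacts with leaves place a signal on $u_i$ and then remove it, while the leaves of $v_i$ record what arrives. The record has sensitivity of order $n^{1-2r}$ to $\mathbf B^{(i,i)}$. Fewer than $n/8$ passes leave half of the diagonal entries uncertain at scale $1/n$, which gives error of order $n^{-2r}$. ∎

### 3.3 A Solver of Optimal Order

Write $\mathbf G_t=\mathbf S+\mathbf D_t$, where $\mathbf S=-\mathbf L_0$ for (H) and $\mathbf S=\mathbf A_0$ for (F). The solver knows $\mathbf D_t$. After one pass to find the degrees, each product with $\mathbf S$ costs one pass.

We run Picard iteration on whole trajectories and compress them in time before applying $\mathbf S$. If a linear operator $\Omega$ on scalar functions has rank $K$, then computing $\mathbf S\Omega\mathbf y$ takes $K$ passes.

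**Lemma 3.** *For $r\in\{1,2\}$ and each integer $K\ge1$, there is a random linear operator $\Omega$ on $L^2[0,1]$, of rank at most $6K$, such that for all fixed $f,g$,*
$$[\Omega f]_{r-1}\le C[f]_r\ \text{ surely},\qquad \mathbb E\,|\langle g,\Omega f-f\rangle|\le CK^{-2r}[f]_r[g]_r .$$

The operator keeps the coarse wavelet coefficients and hashes the fine ones. Algorithm 1 is run on a constant number of consecutive time intervals, each rescaled to $[0,1]$.

> **Algorithm 1: Sketched Picard iteration**
>
> **Input:** $\mathbf x(0)$, the known part $\mathbf D_t$, and a budget $K$.
>
> **Initializing:** $\mathbf y_0(t)\leftarrow\mathbf x(0)$ and $k_*\leftarrow\lceil4\log_2K\rceil$.
>
> **For** $k=0,\dots,k_*-1$:
>
> ▷ Draw a fresh $\Omega_k$ from Lemma 3 with parameter $K_k=\lceil2^{-k/8}K\rceil$.
>
> ▷ Set $\mathbf y_{k+1}(t)\leftarrow\int_0^t(\mathbf D\mathbf y_k+\mathbf S\Omega_k\mathbf y_k)\,\mathrm ds$.
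>
> **Return:** $\sum_{k\le k_*}\mathbf y_k(1)$.

**Theorem 4.** *Under Assumption 1, Algorithm 1 uses $O(K)$ passes and achieves $\mathbb E|\hat x_i-x_i(1)|\le CK^{-2r}$ at every node $i$. Hence the smallest worst-case error with $K$ passes is $\Theta(K^{-4})$ for (H) and $\Theta(K^{-2})$ for (F).*

*Proof.* The first bound of Lemma 3 makes the iterates decay geometrically. The final error pairs each compression error with a solution of the adjoint equation. That solution has the same regularity as the iterates, so the second bound applies. Appendix B proves the lemma and gives the details. ∎

### 3.4 Properties

*Cost of a GN-CDE.* Take the scalable model of [1] with any activation, $R$ copies, $\ell$ layers and width $d$. Suppose its solver makes $Q$ vector field evaluations. Each evaluation needs at most $R\ell d$ passes, since the fusion matrices and $\mathbf A_t'$ are known. Let $K_0$ count all other passes on the same graph, such as those used for initialization, normalization or training. If these are the model's only access to $\mathbf A_0$, then Theorem 2 shows that worst-case error $\varepsilon\le c$ on (H) requires
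$$K_0+QR\ell d\ \ge\ c\,\varepsilon^{-1/4}.$$

*Dependence on the number of observations.* Consider paths satisfying Assumption 1 that are interpolated from at most $N$ snapshots, with $N\ge C$ and $\varepsilon\le c$. The least number $K^*$ of passes that guarantees error $\varepsilon$ satisfies
$$c\min\{N,\ \varepsilon^{-1/(2r)}\}\ \le\ K^*\ \le\ C\min\{N\log^2(1/\varepsilon),\ \varepsilon^{-1/(2r)}\}.$$
Theorems 2 and 4 give everything except the term $N\log^2(1/\varepsilon)$. For that term, run $O(\log(1/\varepsilon))$ Picard steps without compression. The $k$-th iterate is piecewise polynomial of degree at most $4k$, so it costs $O(N(k+1))$ passes.

*Cost of the derivative.* The term $\mathbf A_t'$ passes abrupt changes of the graph directly into the state. The trajectories lose one degree of regularity, and the optimal order falls from four to two.

### 3.5 Comparison to Alternative Settings

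① **Static graphs.** If $\mathbf A_t$ is constant, the Taylor series of the exponential has error at most $C(2\lambda)^K/K!$ after $K$ passes. The polynomial barrier is therefore caused by the changes, although only an $O(1/K)$ fraction of the edges change in Theorem 2.

② **Pointwise solvers.** Suppose a solver for (H) ignores the record of changes and only evaluates the vector field at $K$ times, as Runge–Kutta methods do. Take two nodes with values $\pm1$, joined with weight $\lambda/3$ during one of $2K$ equal slots chosen at random. With probability at least $1/2$, the run is the same as on the empty graph, although the solutions differ by $\Omega(1/K)$. Such solvers have order at most one.

### 3.6 Running Time

We now charge for all computation and give the algorithm the whole graph. Let the weights be piecewise constant, and let $m$ be the total number of nodes, edges and weight changes. Restarting a Taylor solver at every change takes $O(m^2\log(m/\varepsilon))$ operations.

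**Theorem 5.** *Under Assumption 1, a deterministic algorithm solves (H) on such a graph, with error at most $\varepsilon\le1/2$ at every node, in $O(m\varepsilon^{-1/4}\log(m/\varepsilon))$ arithmetic operations and comparisons.*

*Proof.* We replace hashing by a separate adaptive time grid for each node, refined on each edge at that edge's own changes. See Appendix C. ∎

The *$k$-Cycle Hypothesis* [18] asserts that for every $\delta>0$ there is a $k$ such that no randomized algorithm detects a $k$-cycle in an $m$-arc directed graph in time $O(m^{2-\delta})$.

**Theorem 6.** *Assume the $k$-Cycle Hypothesis. For every $\delta\in(0,1)$ there is a $\beta>0$ such that no algorithm solves (H) under Assumption 1, with error $\varepsilon$ at every node, in time $O(m^{2-\delta}\varepsilon^{-\beta})$. This holds even if all edges have the same positive weight and none is ever deleted.*

*Proof.* We attach sources and sinks to a layered graph at staggered times. Finite differences of the sink temperatures then count the closed walks of length $k$ at every vertex. See Appendix D. ∎

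## 4 Conclusion

Under bounded load, the number of forward passes can be made independent of the number of snapshots, as [1] intended. The price is polynomial convergence, of order exactly four for heat diffusion and two for the linear fused equation.

Theorem 2 concerns dense graphs with continuous weights. Both features are needed in exact arithmetic, since one pass reveals an unweighted graph and $O(\Delta)$ passes reveal a graph of maximum degree $\Delta$. We leave open whether the factor $\sqrt{\log K}$ for nonnegative snapshots can be removed, and whether the exponent $1/4$ is also optimal in Theorem 5.

---

# Supplementary Materials

**Table of Contents**

- Appendix A: The Lower Bound on Passes
- Appendix B: Analysis of the Sketched Solver
- Appendix C: The Deterministic Algorithm
- Appendix D: The Reduction from Cycle Detection

## Appendix A: The Lower Bound on Passes

### A.1 The Graph

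Let $n$ be large and $h=1/n$. Divide $[0,1]$ into $n$ slots of length $h$, and take snapshots at the multiples of $h/12$.

**Pulses.** Choose a nonzero function $\varphi$ supported in $[1/12,5/12]$, with nonnegative values on the grid $\frac1{12}\mathbb Z$, that the interpolation scheme reproduces from these values.

- For the rectilinear, linear and Hermite schemes, take the interpolant of a unit impulse at $2/12$.
- For natural cubic splines, take the cubic B-spline on this support. It is twice continuously differentiable and vanishes near the ends of the time interval, so it is its own natural interpolant.

Scale $\varphi$ so that $[\varphi]_1\le\lambda/4$. Put $\varphi^+=\varphi$. Put $\varphi^-(s)=\varphi(s-\frac12)$ for (H), and $\varphi^-=0$ for (F).

**Nodes and edges.** The *core* consists of $u_1,\dots,u_n,v_1,\dots,v_n$. The edge $v_iu_j$ has constant weight $\mathbf B^{(i,j)}$. Each core node $w$ has two leaves $w^+,w^-$, so $|\mathcal V|=6n$. For $w\in\{u_j,v_j\}$, the edge $ww^\pm$ has weight
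$$\varphi_w^\pm(t)=\varphi^\pm(t/h-j+1).$$
Call $\mathbf B$ *bounded* if all row and column sums of $|\mathbf B|$ are at most $\lambda'=\min\{\lambda/2,1/4\}$. In that case the path satisfies Assumption 1. The record of changes does not depend on $\mathbf B$.

**Input and outputs.** Let $\mathbf q_w=\mathbf e_{w^+}-\mathbf e_{w^-}$, and set
$$\mathbf x(0)=\sum_j\mathbf q_{u_j},\qquad f_i(\mathbf B)=\mathbf q_{v_i}^\top\mathbf x(1).$$

### A.2 Localization in Time

Put $a=h^{r-1}$. Define $\Theta(s)=\int_0^s(\varphi^+-\varphi^-)$ for (H), and $\Theta=\sinh\varphi$ for (F). In both cases $\Theta$ is bounded and supported in $[0,1]$, and $c_0=\int\Theta^2>0$. Let $\theta_j(t)=a\,\Theta(t/h-j+1)$, which is supported in slot $j$. Write $\theta_w=\theta_j$ for $w\in\{u_j,v_j\}$.

**Lemma 7.** *Let $\mathbf B$ be bounded and $n$ large. Let $\mathbf z'=\sigma\mathbf G_t\mathbf z$ with $\sigma=\pm1$. Suppose that $\mathbf z$ equals $\mathbf z_*=\sum_w\kappa_w\mathbf q_w$ at time $0$ or at time $1$. Then, for all $t$,*
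$$\Big(\sum_{w\in\mathrm{core}}\big(z_w(t)-\sigma\kappa_w\theta_w(t)\big)^2\Big)^{1/2}\le C\,a\,h\,\|\boldsymbol\kappa\|_2 .$$

*Proof.* The static part $\mathbf S$ is symmetric and acts only on the core. Its row sums show that $|\mathbf S|$ has spectral norm at most $1/2$ for (H) and $1/4$ for (F). All integrations below start from the endpoint at which $\mathbf z=\mathbf z_*$. Vector inequalities are entrywise.

*Equation (H).* Let $\xi_w=z_w-\sigma\kappa_w\theta_w$ and $\bar\xi_w=\sup_t|\xi_w|$. Let $E_w=\max_\pm\sup_t|z_{w^\pm}\mp\kappa_w|$. The equations are
$$z_{w^\pm}'=\sigma\varphi_w^\pm(z_w-z_{w^\pm}),\qquad \xi_w'=\sigma(\mathbf S\mathbf z)_w+\sigma\sum_\pm\varphi_w^\pm\,(z_{w^\pm}\mp\kappa_w-z_w).$$
We have $\int|\varphi_w^\pm|\le Ch$, as well as
$$\sup|z_w|\le\bar\xi_w+Ch|\kappa_w|,\qquad \int|z_w|\le\bar\xi_w+Ch^2|\kappa_w| .$$
The leaf equation gives $E_w\le Ch(E_w+|\kappa_w|+\bar\xi_w)$, so $E_w\le Ch(|\kappa_w|+\bar\xi_w)$ for small $h$. The core equation then gives
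$$\bar{\boldsymbol\xi}\le|\mathbf S|\big(\bar{\boldsymbol\xi}+Ch^2|\boldsymbol\kappa|\big)+Ch\big(h|\boldsymbol\kappa|+\bar{\boldsymbol\xi}\big).$$
Taking norms and absorbing the terms in $\bar{\boldsymbol\xi}$ yields $\|\bar{\boldsymbol\xi}\|_2\le Ch^2\|\boldsymbol\kappa\|_2$.

*Equation (F).* Let $\mathbf P_t=\mathbf A_t-\mathbf A_0$. These matrices are supported on one matching, so they commute, and $\mathbf P_0=\mathbf P_1=0$. Substituting $\mathbf z=e^{\sigma\mathbf P_t}(\mathbf z_*+\boldsymbol\xi)$ gives
$$\boldsymbol\xi'=\sigma e^{-\sigma\mathbf P_t}\mathbf S\mathbf z+\sigma\mathbf P_t(\mathbf z_*+\boldsymbol\xi).$$
Let $\bar\xi_w=\sup_t\max\{|\xi_w|,|\xi_{w^+}|\}$. The absolute row sums of $e^{\pm\mathbf P_t}$ are at most $e^{\sup|\varphi|}\le\sqrt2$. Hence $|z_w-\sigma\kappa_w\theta_w|\le\sqrt2\,\bar\xi_w$, and
$$\bar{\boldsymbol\xi}\le|\mathbf S|\big(2\bar{\boldsymbol\xi}+Ch|\boldsymbol\kappa|\big)+Ch\big(|\boldsymbol\kappa|+\bar{\boldsymbol\xi}\big).$$
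Absorbing as before yields $\|\bar{\boldsymbol\xi}\|_2\le Ch\|\boldsymbol\kappa\|_2$. ∎

**Lemma 8.** *Let $\mathbf B$ be bounded and $n$ large. Let $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^n$ be unit vectors orthogonal to $\mathbf 1$. Then*
$$\frac{\mathrm d}{\mathrm ds}f_i(\mathbf B+s\boldsymbol\alpha\boldsymbol\beta^\top)\Big|_{s=0}=h^{2r-1}\big(-c_0\,\alpha_i\beta_i+O(h^{1/2})\big).$$

*Proof.* The perturbation leaves all degrees unchanged. In both equations it therefore adds $s\boldsymbol\alpha\boldsymbol\beta^\top$ and its transpose to the two off-diagonal core blocks of $\mathbf G_t$. Let $\mathbf p'=-\mathbf G_t\mathbf p$ with $\mathbf p(1)=\mathbf q_{v_i}$. Since $\mathbf G_t$ is symmetric, variation of constants shows that the derivative is
$$\int_0^1\Big[(\boldsymbol\alpha^\top\mathbf p^v)(\boldsymbol\beta^\top\mathbf x^u)+(\boldsymbol\alpha^\top\mathbf x^v)(\boldsymbol\beta^\top\mathbf p^u)\Big]\mathrm dt,$$
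where superscripts denote restriction to the two halves of the core.

Apply Lemma 7 to $\mathbf x$, with $\|\boldsymbol\kappa\|_2=h^{-1/2}$, and to $\mathbf p$, with $\|\boldsymbol\kappa\|_2=1$. Uniformly in $t$,
$$\boldsymbol\beta^\top\mathbf x^u=\sum_j\beta_j\theta_j+O(ah^{1/2}),\qquad \boldsymbol\alpha^\top\mathbf x^v=O(ah^{1/2}),$$
$$\boldsymbol\alpha^\top\mathbf p^v=-\alpha_i\theta_i+O(ah),\qquad \boldsymbol\beta^\top\mathbf p^u=O(ah).$$
The slots are disjoint, so the two leading terms contribute $-\alpha_i\beta_ic_0a^2h$. Moreover,
$$\int|\theta_i|\le Cah,\qquad \int\Big|\sum_j\beta_j\theta_j\Big|\le Cah\|\boldsymbol\beta\|_1\le Cah^{1/2}.$$
Every other product thus integrates to $O(a^2h^{3/2})$. Finally, $a^2h=h^{2r-1}$. ∎

### A.3 Proof of Theorem 2

Take $n=\max\{n_0,8(K+1)\}$ for a large constant $n_0$.

**The distribution.** Let $\boldsymbol\Gamma$ have independent standard Gaussian entries. Put $b=0$ for real weights and $b=4\sqrt{\log n}$ for nonnegative snapshots. Set
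$$\mathbf B=\tau(\boldsymbol\Gamma+b\mathbf 1\mathbf 1^\top),\qquad \tau=\frac{\lambda'}{(b+3)n}.$$
Call $\boldsymbol\Gamma$ *admissible* if its absolute row and column sums are at most $3n$ and, in the nonnegative case, its entries are at least $-b$. Then $\mathbf B$ is bounded and gives a valid input.

Call $\boldsymbol\Gamma$ *typical* if these sums are at most $2n$ and all entries have absolute value at most $3\sqrt{\log n}$. Gaussian tail bounds and a union bound show that this has probability $1-o(1)$. For large $n$, adding $s\boldsymbol\alpha\boldsymbol\beta^\top$ to a typical matrix, with $|s|\le2$ and unit vectors $\boldsymbol\alpha,\boldsymbol\beta$, gives an admissible one.

**What the solver sees.** Fix the solver's randomness. On invalid inputs, stop it after $K$ passes with an arbitrary output. Grant it one extra pass with $\mathbf 1$. A pass with $\mathbf z$ reveals exactly $\boldsymbol\Gamma\mathbf z^u$ and $\boldsymbol\Gamma^\top\mathbf z^v$. Let $\Pi_u$ and $\Pi_v$ be the orthogonal projections onto the spans of the queried $\mathbf z^u$ and $\mathbf z^v$. Each has rank at most $n/8$.

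Call $i$ *good* if $\|\Pi_u\mathbf e_i\|_2^2\le\frac12$ and $\|\Pi_v\mathbf e_i\|_2^2\le\frac12$. These quantities sum over $i$ to the two ranks, so at least $n/2$ indices are good. For good $i$, let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be the normalizations of $\mathbf e_i-\Pi_v\mathbf e_i$ and $\mathbf e_i-\Pi_u\mathbf e_i$. They are orthogonal to $\mathbf 1$, and $\alpha_i\beta_i\ge\frac12$.

When a standard Gaussian vector is observed through adaptively chosen linear functionals, its component orthogonal to them remains standard Gaussian given the transcript. This follows by induction on the observations. Here $\boldsymbol\alpha\boldsymbol\beta^\top$ is orthogonal to all observed functionals. Given the transcript, $g=\boldsymbol\alpha^\top\boldsymbol\Gamma\boldsymbol\beta$ is therefore standard Gaussian and independent of $\boldsymbol\Gamma^\circ=\boldsymbol\Gamma-g\boldsymbol\alpha\boldsymbol\beta^\top$.

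**The remaining uncertainty.** Let $\mathcal E_i$ be the event that $i$ is good and $\boldsymbol\Gamma^\circ+s\boldsymbol\alpha\boldsymbol\beta^\top$ is admissible for all $|s|\le1$. It is determined by the transcript and $\boldsymbol\Gamma^\circ$. It occurs whenever $i$ is good, $|g|\le1$ and $\boldsymbol\Gamma$ is typical. Hence
$$\sum_i\Pr(\mathcal E_i)\ge0.68\cdot\frac n2-o(n).$$

Condition on the transcript and on $\boldsymbol\Gamma^\circ$, and suppose $\mathcal E_i$ holds. The estimate $\hat f_i=\mathbf q_{v_i}^\top\hat{\mathbf x}$ is now fixed. By Lemma 8, $f_i$ is a monotone function of $g\in[-1,1]$ whose slope has absolute value at least
$$\Delta=\tfrac14c_0\,\tau\,h^{2r-1}.$$
So $|f_i-\hat f_i|>\Delta/2$ on a subset of $[-1,1]$ of length at least $1$. This subset has Gaussian measure at least $0.24$, and it consists of admissible inputs. Summing over $i$ gives, for large $n$,
$$\mathbb E\Big[\mathbf 1_{\mathrm{admissible}}\sum_i|f_i-\hat f_i|\Big]\ge\frac n{20}\cdot\frac\Delta2 .$$

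The sum inside is at most $\|\hat{\mathbf x}-\mathbf x(1)\|_1$. After averaging over the solver's randomness, some admissible input therefore has error at least $\Delta/240$. Since $\Delta\ge cK^{-2r}/(b+3)$, both claims follow. ∎

## Appendix B: Analysis of the Sketched Solver

### B.1 Proof of Lemma 3

Rounding $K$ down, we may assume $K=2^b$.

**The basis.** Let $V_l$ be the space of functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-l}$. Rescaling a fixed orthonormal basis of $V_1\ominus V_0$ gives an orthonormal basis $(\psi_{l,\nu})_{\nu\le r2^l}$ of $V_{l+1}\ominus V_l$. Each $\psi_{l,\nu}$ is supported on one dyadic interval $I$ of length $2^{-l}$ and is orthogonal to polynomials of degree less than $r$.

On $I$, a function $f$ lies within $|I|^{r-1}\operatorname{Var}_If^{(r-1)}$ of such a polynomial, where the variation is taken over the interior of $I$. With $f_{l,\nu}=\langle f,\psi_{l,\nu}\rangle$, this fact and scaling give
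$$\sum_\nu|f_{l,\nu}|\le C2^{-l(r-1/2)}[f]_r,\qquad[\psi_{l,\nu}]_{r-1}\le C2^{l(r-3/2)}.\tag{1}$$

**The operator.** For $j=0,\dots,b$, put $l=b+j$ and $k_j=2^{b-\lfloor j/2\rfloor}$. Split the basis functions of level $l$ uniformly at random into $k_j$ groups of equal size. For each group, let $\Psi$ be the sum of its members. Define
$$\Omega f=\operatorname{Proj}_{V_b}f+\sum_\Psi\langle f,\Psi\rangle\Psi,$$
where the sum runs over all groups of all these levels. The rank is at most $rK+\sum_jk_j\le6K$.

**Stability.** The component in $V_0$ contributes at most $C[f]_r$ to $[\Omega f]_{r-1}$. By (1), a level $l<b$ contributes at most $C2^{-l}[f]_r$. At a hashed level, the sum of the absolute coefficients grows by at most the group size $r2^l/k_j$. That level thus contributes at most $C[f]_r/k_j$. Both series have bounded sums.

**Accuracy.** By Parseval's identity, a hashed level contributes $\sum f_{l,\nu}g_{l,\nu'}$ to $\langle g,\Omega f-f\rangle$, where the sum is over $\nu\ne\nu'$ in a common group. Two indices share a group with probability at most $1/k_j$. By (1), the expected absolute contribution is at most $[f]_r[g]_r$ times
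$$C\,2^{-l(2r-1)}/k_j\le CK^{-2r}2^{-j/2}.$$
This is summable in $j$. The omitted levels $l>2b$ contribute at most $CK^{-(4r-2)}[f]_r[g]_r$, and $4r-2\ge2r$. ∎

### B.2 Proof of Theorem 4

Split $[0,1]$ into equal intervals of a small constant length $\delta$, and rescale one of them to $[0,1]$. The generator becomes $\mathbf G=-\delta\mathbf L$ or $\mathbf G=\delta\mathbf A+\mathbf A'$. The load of $\mathbf A$ does not increase, and the rescaled static part satisfies $\|\mathbf S\|_\infty\le2\delta\lambda$. By linearity, assume the initial value has sup norm at most one.

**Contraction.** Let $\mathcal If(t)=\int_0^tf$. The definitions give
$$[\mathcal If]_r\le2[f]_{r-1},\qquad[f]_{r-1}\le[f]_r,\qquad[fg]_1\le[f]_1[g]_1 .$$
Thus $[\mathcal I\mathbf G\mathbf y]_r$ is at most $4\delta\lambda[\mathbf y]_r$ for (H), and at most $2(1+\delta)\lambda[\mathbf y]_r$ for (F). For small $\delta$, both factors are at most $1/3$. Lemma 3 gives
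$$[\mathcal I\mathbf S(\Omega_k\mathbf y-\mathbf y)]_r\le C\delta[\mathbf y]_r\le\tfrac16[\mathbf y]_r .$$
Since $\mathbf y_{k+1}=\mathcal I\mathbf G\mathbf y_k+\mathcal I\mathbf S(\Omega_k\mathbf y_k-\mathbf y_k)$, we obtain $[\mathbf y_k]_r\le2^{-k}$ surely.

**The adjoint.** Fix an output node $i$, and let $\mathbf p'=-\mathbf G\mathbf p$ with $\mathbf p(1)=\mathbf e_i$. The column sums of $\mathbf G$ obey the same bounds as its row sums. The factor $1/3$ is therefore also valid in the norm $\sum_w[\,\cdot_w]_r$, and for integration from time $1$. The Neumann series gives
$$\sum_w[p_w]_r\le\tfrac32 .\tag{2}$$

**The error.** For the analysis, continue the iteration forever and put $\tilde{\mathbf x}=\sum_{k\ge0}\mathbf y_k$. The output differs from $\tilde{\mathbf x}(1)$ by at most $2^{-k_*}\le K^{-4}$. We have
$$\tilde{\mathbf x}'=\mathbf G\tilde{\mathbf x}+\sum_k(\Omega_k-\mathrm{Id})\mathbf S\mathbf y_k,$$
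so variation of constants gives
$$\tilde x_i(1)-x_i(1)=\sum_k\sum_w\big\langle p_w,(\Omega_k-\mathrm{Id})(\mathbf S\mathbf y_k)_w\big\rangle.$$
The function $\mathbf p$ is deterministic, and $\Omega_k$ is independent of $\mathbf y_k$. By Lemma 3 and (2), the expected absolute error is at most
$$C\sum_k2^{-k}K_k^{-2r}\le CK^{-2r}\sum_k2^{-k/2}\le CK^{-2r}.$$
The number of passes is at most $1+6\sum_{k<k_*}K_k=O(K)$.

**Joining the intervals.** On each interval the computed vector grows by a factor of at most $2$ in sup norm. By (2), the true propagator has absolute row sums at most $3/2$. It therefore increases the largest expected error over the nodes by at most that factor. There are only constantly many intervals, so the theorem follows. ∎

## Appendix C: The Deterministic Algorithm

We prove Theorem 5. Split and rescale time as in Appendix B.2, and use the same $K_k$ and $k_*$.

**The iteration.** Given $\mathbf y_k$, choose for each node $j$ a partition of $[0,1]$ into $O(K_k)$ cells $I$ satisfying
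$$|I|\le1/K_k,\qquad\operatorname{Var}_Iy_{k,j}'\le[\mathbf y_k]_2/K_k .\tag{3}$$
It suffices to cut at the multiples of $1/K_k$ and at the quantiles of the variation of $y_{k,j}'$. For an edge $e$ at $j$, refine this partition at the times when $e$ changes. Let $\Pi_{e,j}$ be the $L^2$ projection onto the functions that are affine on each refined cell. Set
$$y_{k+1,w}=\delta\,\mathcal I\sum_{e=\{w,j\}}\mathbf A^{(w,j)}\big(\Pi_{e,j}\,y_{k,j}-\Pi_{e,w}\,y_{k,w}\big).$$

**Stability.** On a cell $I$, the affine projection $\Pi f$ has the same mean as $f$. Its slope is a weighted average of $f'$ with nonnegative weights. Hence $|\Pi f-f|\le2|I|\sup|f'|$ on $I$. Adding the variation inside cells to the jumps between them gives $[\Pi f]_1\le C[f]_2$ for every partition. It follows that $[\mathbf y_{k+1}]_2\le C\delta[\mathbf y_k]_2$, so $[\mathbf y_k]_2\le2^{-k}$ for small $\delta$.

**Accuracy.** As in Appendix B.2, the error is a truncation term of size at most $K^{-4}$ plus a sum of terms
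$$\pm\,\delta\int p_w\,\mathbf A^{(w,j)}\,(\Pi f-f),\qquad f\in\{y_{k,j},\,y_{k,w}\}.$$
On a refined cell $I$, the weight is constant and $\Pi f-f$ is orthogonal to affine functions. Therefore
$$\Big|\int_Ip_w(\Pi f-f)\Big|\le\|p_w-\Pi p_w\|_{L^2(I)}\|f-\Pi f\|_{L^2(I)}\le|I|^3\operatorname{Var}_Ip_w'\,\operatorname{Var}_If' .$$
By (3), each term is at most $\sup|\mathbf A^{(w,j)}|\,K_k^{-4}2^{-k}[p_w]_2$. Sum over $j$ using Assumption 1, over $w$ using (2), and then over $k$. The total error is $O(K^{-4})$.

**Cost.** The coordinates of $\mathbf y_{k+1}$ are piecewise quadratic, with $O(mK_k)$ pieces in total. We assemble them by sorting breakpoints. One sweep over each coordinate $y$ then finds its next partition and tabulates the running integrals of $y$ and $ty$. Each projection onto a cell costs two binary searches and constantly many operations. Since $\sum_{k<k_*}K_k=O(K)$, the total cost is $O(mK\log(mK))$. Taking $K=\lceil C\varepsilon^{-1/4}\rceil$ completes the proof. ∎

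## Appendix D: The Reduction from Cycle Detection

We prove Theorem 6. Constants in this appendix may depend on $k$.

Take a directed graph with $m$ arcs and vertices $1,\dots,n$, where $n\le2m$. Following [19], color the vertices randomly by $\mathbb Z_k$ and keep the arcs that increase the color by one. Any given $k$-cycle survives with probability $k^{1-k}$, and every surviving closed walk of length $k$ is a cycle. Let $\mathbf M^{(j,i)}$ count the surviving walks of length $k$ from $j$ to $i$. With constantly many repetitions, it suffices to compute the diagonal of $\mathbf M$.

**The graph.** Put $p=k+2$. Let $\eta$ be the largest power of two not exceeding $1/((n+1)(p+2))$, and set
$$t_{i,l}=\big(i(p+2)+l\big)\eta,\qquad l=0,\dots,p+1.$$
Build an undirected graph whose edges all have weight $\omega$.

- Take $k+1$ layers of vertices. For each surviving arc $j\to i$ and each $0\le s<k$, join $(j,s)$ to $(i,s+1)$ at all times.
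- Attach a source to $(j,0)$ at time $t_{j,p}$.
- Attach a sink $z_{i,l}$ to $(i,k)$ at time $t_{i,l}$.

Sources start at temperature one and all other nodes at zero. The size of the instance is $O(m)$.

**The sink temperatures.** Expand the solution in iterated integrals of $-\mathbf L_t$. Every source is at distance at least $p$ from every sink, so terms of order below $p$ vanish at the sinks. At order $p$, only walks that advance through all the layers contribute. Such a walk from source $j$ to $z_{i,l}$ contributes $\omega^p$ times the volume of
$$\{t_{j,p}\le s_1\le\dots\le s_p\le1,\ \ s_p\ge t_{i,l}\}.$$
Since $\|\mathbf L_t\|_\infty\le C\omega m$, for $\omega m\le1$ we obtain
$$x_{z_{i,l}}(1)=\frac{\omega^p}{p!}\sum_j\mathbf M^{(j,i)}\Big[(1-t_{j,p})^p-(t_{i,l}-t_{j,p})_+^p\Big]+O\big((\omega m)^{p+1}\big).$$

For $j\ne i$, the bracket agrees on $l=0,\dots,p+1$ with a polynomial in $l$ of degree at most $p$. For $j=i$, its second term is nonzero only at $l=p+1$. The finite difference of order $p+1$ therefore isolates the diagonal:
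$$\sum_{l=0}^{p+1}(-1)^{p-l}\binom{p+1}{l}x_{z_{i,l}}(1)=\frac{(\omega\eta)^p}{p!}\,\mathbf M^{(i,i)}+O\big((\omega m)^{p+1}\big).$$

**Parameters.** Let $\omega$ be the largest power of two below $cm^{-2p-1}$, for a small constant $c$. Then Assumption 1 holds. Since $\eta=\Omega(1/m)$, the remainder is less than $(\omega\eta)^p/(4\,p!)$. Rounding thus recovers every $\mathbf M^{(i,i)}$ from a solution of accuracy $\varepsilon=c'm^{-2p(p+1)}$, for a small constant $c'$. All numbers involved have $O(\log m)$ bits.

Given $\delta$, choose $k$ from the hypothesis for $\delta/2$, and put $\beta=\delta/(4p(p+1))$. An algorithm running in time $O(m^{2-\delta}\varepsilon^{-\beta})$ would detect $k$-cycles in time $O(m^{2-\delta/2})$, a contradiction. ∎
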